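# The Price of Abandoning the Spread-Out: An Exponential Sample Size Gap for Spherical Two-Sample Tests on Compositional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A compositional sample on the first orthant of $\mathbb S^d$ can be treated as directional data in two ways: it can be left where it is, or spread out by the group $\Gamma$ of $2^{d+1}$ sign changes. Li, Reed & Kim (2026) note that the two testing problems are equivalent, and drop the spread-out. We ask whether the two approaches need the same number of observations. They do not. Against density differences with bounded gradient energy, a studentized spread-out kernel attains the best asymptotic power that any test can guarantee. Every regular rotation-invariant kernel, whatever its shape, degree or bandwidth, needs at least $1.407^d$ times as many observations for the same guarantee, while a factor $2^{d+1}$ suffices. The gap remains exponential at every integer order of smoothness. The optimal kernel can be evaluated in time linear in $d$ at a given degree.

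## 1. Introduction

The boundary of the simplex has long been the difficult part of compositional data analysis. Spherical methods avoid logarithms by mapping the simplex onto the orthant $\mathbb S^d_{\ge0}$. Li et al. (2023) went further, reflecting the data into all orthants and constructing $\Gamma$-invariant kernels.

For two-sample testing, Li, Reed & Kim (2026) argue against this last step. Extending densities by zero preserves their $L^1$ distance, whereas spreading out multiplies the data set by $2^{d+1}$. They also state that the invariant kernels cannot be studentized. They therefore studentize the ordinary spherical harmonics kernel, following Gao & Shao (2023).

Equivalent hypotheses, however, need not give equally powerful tests. *How many observations does it cost to abandon the spread-out?*

Existing optimality theory does not answer this question. Kernel tests with shrinking bandwidth attain the minimax separation rate over Sobolev balls (Li & Yuan, 2024; Schrab et al., 2023; Hagrass & Sriperumbudur, 2026), and power guarantees extend to manifolds with boundary (Cheng & Xie, 2024). Here the two approaches have the same rate, so constants must be compared. Reflection is a classical boundary correction in density estimation (Schuster, 1985), and Giacofci et al. (2026) use group-invariant kernels in two-sample tests. We know of no earlier lower bound on what ignoring a boundary costs a kernel test.

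Our contributions are the following:

- We construct a sequence of alternatives, located at a vertex of the simplex, on which all regular rotation-invariant kernels lose a factor exponential in $d$. An exponential factor also suffices. This is the main result (Theorem 5.2).
- We show that the invariant kernels can be studentized, and that a tapered one cannot be improved by any test (Theorem 5.1). This benchmark is a two-sample version of the white noise theorem of Ermakov (1990), whose weights we use.
- We evaluate that kernel without enlarging the sample. For first-order smoothness, it is the kernel of Li et al. (2023) applied after appending two columns of zeros to the data (Proposition 3.2).

## 2. Problem Setup

Write $O=\mathbb S^d_{\ge0}$. Unmarked norms and inner products are those of $L^2(O)$ with surface measure. For a function $u$ on $O$, let $\tilde u$ be its zero extension and $\bar u=\sum_{\gamma\in\Gamma}\tilde u\circ\gamma$ its even extension. For an integer $s\ge1$, put
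$$|u|_s=\|D^s\bar u\|,\qquad D^s=\begin{cases}\Delta^{s/2},&s\text{ even},\\ \nabla\Delta^{(s-1)/2},&s\text{ odd}.\end{cases}$$
In the main case, $|u|_1^2=\int_O|\nabla u|^2$, which involves neither $\Gamma$ nor a boundary condition.

**Assumption 2.1.** We observe independent i.i.d. samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ with densities $g$ and $h$ on $O$. Here $N=m+n\to\infty$ and $m/N\to\rho\in(0,1)$. We fix $d\ge1$, $s$, $L>0$, a level $\alpha\in(0,1)$, and a reference density $f\in L^2(O)$ that is continuous in the interior of $O$.

Let $N_*=mn/N$. Given $\lambda>0$, define $\epsilon\to0$ and $r\to\infty$ by
$$\epsilon r^s=L,\qquad N_*\epsilon^2r^{-d/2}=\lambda.\tag{1}$$
At a given separation $\epsilon$, **the parameter $\lambda$ is proportional to the sample size**.

Let $\mathcal N_N$ be the set of densities within $L^2$ distance $1/\log N$ of $f$. We test $g=h\in\mathcal N_N$ against
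$$\mathcal A_N(\lambda)=\{(g,h)\in\mathcal N_N^2:\ \|g-h\|\ge\epsilon,\ |g-h|_s\le L\}.$$
The *guaranteed power* of a test is the infimum of its rejection probability over $\mathcal A_N(\lambda)$. None of our tests uses $f$. Throughout, $\delta=g-h$, $\Phi$ is the standard normal distribution function, $z=\Phi^{-1}(1-\alpha)$, and $v_d=\pi^{d/2}/(d/2)!$ is the volume of the unit ball.

## 3. Two Directional Versions of a Compositional Test

### 3.1. Zero Extension and Spread-Out

Let $k_l$ be the reproducing kernel of the space $\mathcal H_l$ of spherical harmonics of degree $l$. Let $\pi_l$ be the projection onto $\mathcal H_l$, and let $\Lambda_l=l(l+d-1)$. We consider the kernel of Li, Reed & Kim and a tapered version of it:
$$K_p=\sum_{l\le2p}k_l,\qquad W_t=\sum_l\big(1-\Lambda_l^s/t^{2s}\big)_+\,k_l.$$
For $K_p$, we set $t=\sqrt{\Lambda_{2p}}$.

A kernel is *rotation-invariant* if it depends only on $x\cdot y$. Applying such a kernel $K$ directly to the data is the zero extension approach. The spread-out approach uses
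$$K^\Gamma(x,y)=\sum_{\gamma\in\Gamma}K(x,\gamma y).$$
Up to a constant, $K_p^\Gamma$ is the compositional kernel of Li et al. (2023). We identify kernels with integral operators on $L^2(O)$, so the kernel energy distance is $\langle\delta,K\delta\rangle$.

**Lemma 3.1.** *For $K=K_p$ or $W_t$,*
$$2^{d+1}\langle\delta,K\delta\rangle\ \ge\ \langle\delta,K^\Gamma\delta\rangle\ \ge\ \|\delta\|^2-t^{-2s}|\delta|_s^2.$$

### 3.2. Spreading Out without Enlarging the Sample

**Proposition 3.2.**

1. *If $K(x,y)=F(x\cdot y)$ for a polynomial $F$ of degree at most $2p$, then $K^\Gamma(x,y)$ can be computed in $O(dp^2)$ arithmetic operations.*
2. *Let $s=1$ and $t^2=\Lambda_{2p+2}$. Then $W_t^\Gamma(x,y)$ is a positive constant times the compositional kernel $K_p^\Gamma$ of $\mathbb S^{d+2}$, evaluated at $(x,0,0)$ and $(y,0,0)$.*

Both results are proved in Appendix A.1.

## 4. Studentization of Both Versions

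Let $K$ be a continuous positive semidefinite kernel on $O$, and let $Z_1,\dots,Z_N$ be the pooled sample. Set $\tau_{ij}=\binom m2^{-1}$ for two $X$'s, $\binom n2^{-1}$ for two $Y$'s, and $-2/(mn)$ otherwise. The studentized statistic is $T(K)=\mathcal E/\sqrt{c_{m,n}\mathcal V}$, where
$$\mathcal E=\sum_{i<j}\tau_{ij}K(Z_i,Z_j),\qquad c_{m,n}=\sum_{i<j}\tau_{ij}^2\sim\frac2{N_*^2},$$
$$\mathcal V=\frac1{N(N-3)}\sum_{i\ne j}\big(K(Z_i,Z_j)-\bar K_i-\bar K_j+\bar K\big)^2.$$
Here $\bar K_i=\frac1{N-2}\sum_{j\ne i}K(Z_i,Z_j)$ and $\bar K=\frac1{N-1}\sum_i\bar K_i$. Keeping the terms $j=i$ changes none of our results. The test rejects when $T(K)>z$, and we write $\beta_N(K,\lambda)$ for its guaranteed power. The statistic of Li, Reed & Kim is $T(K_p)$.

The following conditions are of the usual kind for normal calibration.

**Definition 4.1.** Let $\sigma^2=\iint K(x,y)^2f(x)f(y)\,dx\,dy>0$. A sequence of kernels $K$, depending on $N$, is *regular* if
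$$\sup_x\int_OK(x,y)^2dy=O(\sigma^2),\qquad\|K\|_{\rm op}=o(\sigma),\qquad\sup|K|=o(N\sigma).$$

**Lemma 4.2.** *Suppose $t\to\infty$ and $t^d=o(N^2)$. Then $K_p$, $K_p^\Gamma$, $W_t$, $W_t^\Gamma$ and the von Mises–Fisher kernel $e^{t^2(x\cdot y-1)}$ are regular. Put*
$$S^2=\frac{(d+2s)(d+4s)}{8s^2}.$$
*For $K_p$ and $K_p^\Gamma$, we have $\sigma^2\sim\|f\|^2v_d(t/2\pi)^d$. For $W_t$ and $W_t^\Gamma$, this quantity is divided by $S^2$.*

**Proposition 4.3.** *For a regular sequence and each $y\in\mathbb R$, uniformly over $g,h\in\mathcal N_N$,*
$$\mathbb P_{g,h}\{T(K)>y\}=\Phi(\mu-y)+o(1),\qquad\mu=\frac{N_*\langle\delta,K\delta\rangle}{\sqrt2\,\sigma}.$$

The proofs are in Appendices A.2 and A.3. Taking $g=h$ shows that all these tests have asymptotic level $\alpha$. In particular, the compositional kernels can be studentized, contrary to footnote 1 of Li, Reed & Kim (2026).

## 5. The Price of Abandoning the Spread-Out

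### 5.1. The Benchmark

Define
$$b=\Big(1+\frac{4s}d\Big)^{1/(2s)},\qquad A^2=\frac{2(d+2s)}{d+4s}\cdot\frac{(2\pi)^d}{b^dv_d},\qquad\beta^*(\lambda)=\Phi\Big(\frac{\lambda A}{\sqrt2\|f\|}-z\Big).$$

**Theorem 5.1.** *If $t\sim br$, then $\beta_N(W_t^\Gamma,\lambda)\to\beta^*(\lambda)$. For every test of asymptotic level $\alpha$, even one that knows $f$, the upper limit of the guaranteed power is at most $\beta^*(\lambda)$.*

### 5.2. The Exponential Gap

Let $\mathcal F$ consist of the nonzero smooth functions in $H^s(\mathbb R^d)\cap L^{4/3}(\mathbb R^d)$ that are even in each coordinate. For $\phi\in\mathcal F$, put $\tilde\phi=\phi\,1_{\mathbb R^d_{\ge0}}$ and $C_\phi(v)=\int\tilde\phi(u)\tilde\phi(u+v)\,du$. Define
$$B(\phi)=\frac{\|C_\phi\|_2}{\|\tilde\phi\|_2^2}\Big(\frac{\|D^s\phi\|_2}{\|\phi\|_2}\Big)^{d/(2s)},\qquad R=\sup_{\phi\in\mathcal F}\frac A{B(\phi)}.$$
The number $R$ depends only on $d$ and $s$. Finally, let
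$$q=\frac4\pi\arcsin\frac13,\qquad c_0=(2/e)^{1/4}q^{-1/2}=1.407\ldots$$

**Theorem 5.2.** *Let $\lambda>0$.*

1. *Every regular sequence of rotation-invariant kernels satisfies*
$$\limsup_N\beta_N(K,\lambda)\le\beta^*(\lambda/R).$$
2. *If $s=1$, then $R\ge c_0^d$ for every $d$. For all $d$ and $s$,*
$$R\ge\max\Big\{e^{-(s+3)/4}c_0^d,\ \ \frac{(27/16)^{d/4}}{16\,d^{3/2}}\Big\}.$$
3. *If $t\sim br$, then $\liminf_N\beta_N(W_t,\lambda)\ge\beta^*(\lambda/2^{d+1})$.*

By (1), abandoning the spread-out therefore multiplies the required sample size by a factor between $R$ and $2^{d+1}$. This holds at every reference density and every target power in $(\alpha,1)$.

For any single kernel, the gain from spreading out is easy to see: $2^d$ mirror images meet at a vertex, and they add to the signal without changing the leading variance. The theorem shows that no change of degree, bandwidth or shape can replace these images.

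**Corollary 5.3.** *If $p\to\infty$ and $p^d=o(N^2)$, then $\limsup\beta_N(K_p,\lambda)\le\beta^*(\lambda/R)$. If $2p\sim br$, then*
$$\liminf\beta_N(K_p^\Gamma,\lambda)\ge\beta^*(\lambda/S),\qquad\liminf\beta_N(K_p,\lambda)\ge\beta^*\big(\lambda/(2^{d+1}S)\big).$$

Thus $T(K_p)$ attains the minimax rate. Its sharp cutoff alone would cost at most the factor $S$, which is linear in $d$. The exponential loss comes from the boundary. The results of this section are proved in Appendices A.4 and A.5.

## 6. Numerical Values

The table gives asymptotic sample sizes for $s=1$, relative to the optimal test. The lower bounds are evaluations of (7) below; no simulation is involved.

| Parts $d+1$ | $K_p^\Gamma$ needs at most | Every regular rotation-invariant kernel needs at least | $W_t$ needs at most |
|---|---|---|---|
| 3 | 1.74 | 2.17 | 8 |
| 5 | 2.45 | 4.62 | 32 |
| 10 | 4.23 | 28.7 | 1024 |
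| 30 | 11.4 | 33,000 | $2^{30}$ |

For example, take ten parts, $\alpha=0.05$, and the value of $\lambda$ at which the spread-out test guarantees limiting power $0.99$. Every regular rotation-invariant kernel then guarantees less than $0.07$.

## 7. Discussion

The spread-out leaves the hypotheses unchanged, but it reduces the worst-case sample size by a factor exponential in $d$. The alternative behind the bound $c_0^d$ is simple: one population contains a small subpopulation dominated by a single part. Its density difference is unbounded along the sequence when $s<d/2$, and tends to zero uniformly when $s>d/2$. The gap is present in both cases.

We have not determined the exact base of the exponential; for fixed $s$, our bounds are $1.407$ and $2$. The results take $N\to\infty$ with $d$ fixed, so they do not rank the tests in small samples. They also assume densities, and the optimal $t$ depends on the smoothness class.

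## References

- Beckner, W. (1975). Inequalities in Fourier analysis. *Ann. of Math.* 102.
- Cheng, X. & Xie, Y. (2024). Kernel two-sample tests for manifold data. *Bernoulli* 30. arXiv:2105.03425.
- de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75.
- Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35.
- Gao, H. & Shao, X. (2023). Two sample testing in high dimension via maximum mean discrepancy. *JMLR* 24.
- Giacofci, M., Meynaoui, A. & Podgorny, A. (2026). A kernel two-sample test invariant under group action with applications to functional data. arXiv:2603.16294.
- Hagrass, O. & Sriperumbudur, B. K. (2026). Regularization vs. convolution in kernel-based hypothesis testing. arXiv:2611.06778.
- Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4.
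- Landau, L. J. (2000). Bessel functions: monotonicity and bounds. *J. London Math. Soc.* 61.
- Li, B., Reed, M. & Kim, S.-T. (2026). A studentized spherical harmonics–based nonparametric two-sample test for compositional and directional data. *ICML*.
- Li, B., Yoon, C. & Ahn, J. (2023). Reproducing kernels and new approaches in compositional data analysis. *JMLR* 24.
- Li, T. & Yuan, M. (2024). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. *JMLR* 25.
- Rohde, A. (2011). Optimal calibration for multiple testing against local inhomogeneity in higher dimension. *Probab. Theory Related Fields* 149. arXiv:0908.1498.
- Schrab, A. et al. (2023). MMD aggregated two-sample test. *JMLR* 24.
- Schuster, E. F. (1985). Incorporating support constraints into nonparametric estimators of densities. *Comm. Statist. Theory Methods* 14.
- Stein, E. M. & Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton.

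## A. Appendix

### A.1. Proofs for Section 3

**Proof of Lemma 3.1.** Write $K=\sum w_lk_l$. Then
$$\langle\delta,K\delta\rangle=\sum_lw_l\|\pi_l\tilde\delta\|^2_{L^2(\mathbb S^d)},\qquad\langle\delta,K^\Gamma\delta\rangle=\frac1{|\Gamma|}\sum_lw_l\|\pi_l\bar\delta\|^2_{L^2(\mathbb S^d)}.\tag{2}$$
Since $\pi_l$ commutes with $\Gamma$, the norm of $\pi_l\bar\delta$ is at most $|\Gamma|$ times that of $\pi_l\tilde\delta$. This gives the first inequality. The second follows from $w_l\ge1-\Lambda_l^s/t^{2s}$ and Parseval's identity. ∎

**Proof of Proposition 3.2.** We have
$$|\Gamma|^{-1}\sum_\gamma e^{w\,x\cdot\gamma y}=\prod_{i=1}^{d+1}\cosh(wx_iy_i).$$
Hence $K^\Gamma(x,y)=|\Gamma|\sum_jF^{(j)}(0)a_j$, where $a_j$ is the coefficient of $w^j$ in the product. Finding these coefficients takes $d$ multiplications of series truncated at degree $2p$.

For part 2, let $\nu=(d+1)/2$. We use the classical Gegenbauer identities
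$$\operatorname{vol}(\mathbb S^d)\,k_l=C_l^\nu-C_{l-2}^\nu,\qquad C_j^{\nu+1}-C_{j-2}^{\nu+1}=\frac{j+\nu}\nu C_j^\nu.$$
Odd degrees vanish on spreading out, because $-I\in\Gamma$. By the first identity in dimension $d+2$, the even part of $K_p$ on $\mathbb S^{d+2}$ is proportional to $C_{2p}^{\nu+1}$. Since $4(j+\nu)=\Lambda_{j+2}-\Lambda_j$, the two identities make this proportional to
$$\sum_{\substack{j\le2p\\ j\text{ even}}}(\Lambda_{j+2}-\Lambda_j)\sum_{\substack{l\le j\\ l\text{ even}}}k_l=\sum_{\substack{l\le2p\\ l\text{ even}}}(\Lambda_{2p+2}-\Lambda_l)\,k_l.\qquad∎$$

### A.2. Proof of Lemma 4.2

We use the following *averaging fact*. Let $M_N$ be integral operators on $\mathbb S^d$ with nonnegative rotation-invariant kernels of mass one, and suppose the mass outside each fixed neighborhood of the diagonal tends to zero. Then $M_Nu\to u$ in $L^2$. Indeed, the $M_N$ are contractions, and the claim holds for continuous $u$.

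Write $K=\sum w_lk_l$ with $w_l=\psi(\sqrt{\Lambda_l}/t)$, where $\psi(x)$ is $1_{[0,1]}(x)$ or $(1-x^{2s})_+$. Since $k_l(x,x)\sim dv_dl^{d-1}/(2\pi)^d$, Riemann sums give
$$K(x,x)\sim\Big(\frac t{2\pi}\Big)^dI_1,\qquad\kappa^2:=\int_{\mathbb S^d}K(x,y)^2dy\sim\Big(\frac t{2\pi}\Big)^dI_2,\tag{3}$$
where $I_j=\int_{\mathbb R^d}\psi(|\xi|)^jd\xi$. For the indicator, $I_1=I_2=v_d$. For the taper,
$$I_1=\frac{2s\,v_d}{d+2s},\qquad I_2=\frac{v_d}{S^2},\qquad\frac{I_2}{I_1}=1-b^{-2s},\qquad A^2=\Big(\frac{2\pi}b\Big)^d\frac{I_2}{I_1^2}.\tag{4}$$

In the orthonormal system $k_l(x,\cdot)/\sqrt{k_l(x,x)}$, multiplication by $x\cdot y$ is tridiagonal, with zero diagonal and off-diagonal entries $\eta_l\to1/2$. This is the Gegenbauer recurrence. Therefore
$$\int(x\cdot y)K(x,y)^2dy=2\sum_l\eta_lw_lw_{l+1}\sqrt{k_l(x,x)k_{l+1}(x,x)}\sim\kappa^2.$$
So $K^2/\kappa^2$ concentrates on the diagonal, and the averaging fact gives
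$$\kappa^{-2}\iint_{O\times O}K(x,\gamma y)^2f(x)f(y)\longrightarrow\int_{\mathbb S^d}\tilde f\cdot(\tilde f\circ\gamma)=\|f\|^2\,1_{\{\gamma=I\}}.$$
By Minkowski's inequality, $\sigma\sim\kappa\|f\|\asymp t^{d/2}$ for both $K$ and $K^\Gamma$.

For either kernel, the integral in Definition 4.1 is at most $|\Gamma|\kappa^2$. The operator norm is at most $1$ by (2). The supremum is at most $|\Gamma|K(x,x)=O(t^d)=o(N\sigma)$. This proves regularity.

The von Mises–Fisher kernel has supremum $1$, and both $\int K\,dy$ and $\int K^2dy$ are of order $t^{-d}$. Thus $\|K\|_{\rm op}=O(t^{-d})$, while the averaging fact gives $\sigma\asymp t^{-d/2}$. The three conditions follow. ∎

### A.3. Proof of Proposition 4.3

Normalize $\sigma=1$. Take arbitrary sequences $g,h\in\mathcal N_N$, and put $u=g+h$. The Schur test and the first regularity condition give
$$\Big|\iint K(x,y)^2v(x)v'(y)\Big|\le C\|v\|\|v'\|.$$
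Hence $\mathbb EK(Z_i,Z_j)^2\to1$ for $i\ne j$. By Cauchy–Schwarz,
$$\sup_x\int K(x,y)^2u(y)\,dy\le C\|u\|\sup|K|=o(N).\tag{5}$$

Write $K(x,y)=\langle\Psi(x),\Psi(y)\rangle$ in its reproducing kernel Hilbert space, and let $\Sigma_v=\int\Psi\otimes\Psi\,v$. For $M>0$, we have $\Sigma_u\preceq M\Sigma_1+\Sigma_{(u-M)_+}$. Bounding the last term by its Hilbert–Schmidt norm gives
$$\|\Sigma_u\|_{\rm op}\le M\|K\|_{\rm op}+C\|(u-M)_+\|.$$
Let $N\to\infty$ and then $M\to\infty$. Since $u\to2f$ in $L^2$, we obtain $\|\Sigma_u\|_{\rm op}\to0$.

**The numerator.** Put $e_i=\mathbb E\Psi(Z_i)$, $\xi_i=\Psi(Z_i)-e_i$, $\Theta_i=\mathbb E\,\xi_i\otimes\xi_i$ and $H_{ij}=\langle\xi_i,\xi_j\rangle$. Both $\|e_i\|^2$ and $\|\Theta_i\|_{\rm op}$ are at most $\|\Sigma_u\|_{\rm op}$. With $e=\int\Psi\delta$, we have $\|e\|^2=\langle\delta,K\delta\rangle$ and
$$\mathcal E=\|e\|^2+2\Big\langle e,\ \frac1m\sum_{i\le m}\xi_i-\frac1n\sum_{i>m}\xi_i\Big\rangle+\sum_{i<j}\tau_{ij}H_{ij}.$$
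The middle term has variance at most $4\|\Sigma_u\|_{\rm op}\|e\|^2/N_*=o(\mu c_{m,n})$.

For the last term, we use de Jong (1987, Proposition 3.2). It concerns sums $\sum_{i<j}U_{ij}(Z_i,Z_j)$ of functions of independent variables, in which each summand has conditional mean zero given either argument. The standardized sum is asymptotically normal if the sums of
$$\mathbb EU_{ij}^4,\qquad\mathbb EU_{ij}^2U_{ik}^2,\qquad\mathbb EU_{ij}U_{jk}U_{kl}U_{li}$$
over distinct indices are of smaller order than the squared variance.

Here $\mathbb EH_{ij}^2=\operatorname{tr}\Theta_i\Theta_j\to1$. Since $|H_{ij}|\le4\sup|K|$, we get $\mathbb EH_{ij}^4=o(N^2)$. By (5), $\mathbb E(H_{ij}^2\mid Z_i)\le\langle\xi_i,\Sigma_u\xi_i\rangle=o(N)$ uniformly, so $\mathbb EH_{ij}^2H_{ik}^2=o(N)$. Finally,
$$|\mathbb EH_{ij}H_{jk}H_{kl}H_{li}|=|\operatorname{tr}\Theta_i\Theta_j\Theta_k\Theta_l|\le C\|\Sigma_u\|_{\rm op}^2\to0.$$
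Since $|\tau_{ij}|\asymp N^{-2}$, all three sums for $U_{ij}=\tau_{ij}H_{ij}$ are $o(N^{-4})=o(c_{m,n}^2)$. Thus $\zeta_N=c_{m,n}^{-1/2}\sum\tau_{ij}H_{ij}$ converges in law to $N(0,1)$.

**The denominator.** The average of $K(Z_i,Z_j)^2$ over pairs has mean tending to $1$. By (5), its variance is at most $N^{-2}o(N^2)+N^{-1}o(N)=o(1)$. Conditioning on $Z_i$ gives
$$\mathbb E\bar K_i^2\le C\big(\|\Sigma_u\|_{\rm op}^2+N^{-1}\big)\to0,$$
and hence $\mathbb E\bar K^2\to0$. Diagonal terms would change these averages by $O(\sup|K|/N)=o(1)$. Minkowski's inequality now gives $\mathcal V\to1$ in probability.

Consequently, $T(K)=(1+o_P(1))\big((1+o(1))\mu+\zeta_N+o_P(\sqrt\mu)\big)$. The claim follows along each subsequence on which $\mu$ converges in $[0,\infty]$, and this gives uniformity. ∎

### A.4. Proof of Theorem 5.1 and of the Power Guarantees

#### A.4.1. Attainment

Let $\mu_0=\lambda A/(\sqrt2\|f\|)$ and $t\sim br$. By (1), $N\asymp r^{2s+d/2}$, so Lemma 4.2 applies. By Lemma 3.1 and (4), the kernel $W_t^\Gamma$ satisfies, uniformly over $\mathcal A_N(\lambda)$,
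$$\mu\ge(1+o(1))\frac{N_*\epsilon^2(1-b^{-2s})}{\sqrt2\,\|f\|\,(br/2\pi)^{d/2}I_2^{1/2}}=\mu_0+o(1).$$
For $W_t$, $K_p^\Gamma$ and $K_p$, the same lemmas give this bound divided by $2^{d+1}$, $S$ and $2^{d+1}S$, respectively. Proposition 4.3 then yields every lower bound on power in Section 5.

#### A.4.2. A Least Favorable Prior

Fix $\theta\in(0,1)$ and a nonzero smooth $\chi$, compactly supported in the interior of $O$, with $0\le\chi\le f$. Since $f$ is continuous there, $\|\chi\|$ can be arbitrarily close to $\|f\|$.

Let $w_l$ be the weights of $W_t$ at $t=\theta br$, and let $(Y_{lj})_j$ be an orthonormal basis of $\mathcal H_l$. Define $c\asymp\epsilon^2r^{-d}$ by $cW_t(x,x)\|\chi\|^2=\theta^{-s}\epsilon^2$, and put
$$G=\sum_{l,j}\sqrt{cw_l}\,\zeta_{lj}Y_{lj},\qquad\delta=\chi G.$$
Here $\zeta$ is a standard Gaussian vector on the hyperplane $\{\int\chi G=0\}$. As in Rohde (2011), we keep the pooled density fixed by taking $g=f+(n/N)\delta$ and $h=f-(m/N)\delta$.

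Without the hyperplane restriction, $G$ is isotropic. In that case, (3), (4) and $\Lambda_l^sw_l=t^{2s}(w_l-w_l^2)$ give
$$\mathbb E\|\chi G\|^2=\theta^{-s}\epsilon^2,\qquad\mathbb E\|\chi D^sG\|^2\to\theta^sL^2.$$
The largest eigenvalue of each of these quadratic forms is $O(r^{-d})$ times its mean. Restriction to a hyperplane changes the mean by at most that eigenvalue, and the variance is at most twice the eigenvalue times the mean. So, under the restriction, each form is asymptotic in probability to the displayed value.

By the Leibniz rule,
$$\|D^s(\chi G)-\chi D^sG\|\le C\|G\|_{H^{s-1}(\mathbb S^d)}=O_P(r^{s-1}\epsilon)=o_P(1).$$
For an integer $k>d/(2s)$, the polynomial $G^k$ has degree $O(r)$. The reproducing property gives $\sup G^{2k}\le Cr^d\int G^{2k}$, whose expectation is $O(r^d\epsilon^{2k})=o(1)$.

Thus, with probability tending to one, $\sup|G|\le1$ and $(g,h)\in\mathcal A_N(\lambda)$. Condition the prior on this event. Let $\mathcal L$ be the likelihood ratio of the resulting mixture against $g=h=f$, and write $\mathbb E_0$ for expectation under $g=h=f$.

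Let $\delta'$ be an independent copy of $\delta$, and let $a=\int\delta\delta'/f$, with $0/0=0$. The two likelihood ratios have inner product
$$(1+n^2a/N^2)^m(1+m^2a/N^2)^n\le e^{N_*a}.$$
Write $N_*a=\zeta^\top Q\zeta'$ on the hyperplane. Since $\chi^2/f\le\chi$, we have $\|Q\|_{\rm op}\le N_*c\sup\chi\to0$. By the Schur test, (3) and (4),
$$\operatorname{tr}Q^2\le N_*^2c^2\iint W_t(x,y)^2\chi(x)\chi(y)\le N_*^2c^2\kappa^2\|\chi\|^2\longrightarrow\frac{\lambda^2A^2}{\theta^{2s+d}\|\chi\|^2}=:2\mu_1^2.$$
Removing the conditioning costs a factor $1+o(1)$, so
$$\mathbb E_0\mathcal L^2\le(1+o(1))\det(I-Q^2)^{-1/2}\le e^{\mu_1^2}+o(1).\tag{6}$$

#### A.4.3. Concluding Theorem 5.1

We identify $\mathcal L$ by matching its second moment, an idea from small subgraph conditioning (Janson, 1995). Let $T=T(W_{br}^\Gamma)$, $\ell(x)=e^{\mu_0x-\mu_0^2/2}$, $\ell_M=\min(\ell,M)$ and $U\sim N(0,1)$.

The function $\ell_M$ is bounded, continuous and nondecreasing. Proposition 4.3 and Section A.4.1 therefore give
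$$\liminf\mathbb E_0[\mathcal L\,\ell_M(T)]\ge\mathbb E\ell_M(U+\mu_0)=\mathbb E[\ell(U)\ell_M(U)].$$
Together with (6), this yields
$$\limsup\mathbb E_0\big(\mathcal L-\ell_M(T)\big)^2\le e^{\mu_1^2}-e^{\mu_0^2}+\mathbb E\big(\ell(U)-\ell_M(U)\big)^2=:\omega^2.$$

Any test $\varphi$ satisfies $\varphi\,\ell_M(T)\le\ell(z)\varphi+(\ell_M(T)-\ell(z))_+$. If it has asymptotic level $\alpha$, then
$$\limsup\mathbb E_0[\varphi\mathcal L]\le\alpha\ell(z)+\mathbb E(\ell(U)-\ell(z))_++\omega=\beta^*(\lambda)+\omega.$$
The guaranteed power is at most the average power $\mathbb E_0[\varphi\mathcal L]$. Letting $M\to\infty$, $\theta\to1$ and $\|\chi\|\to\|f\|$ sends $\omega$ to zero. ∎

### A.5. Proof of Theorem 5.2

Part 3 was proved in Section A.4.1.

#### A.5.1. Alternatives at a Vertex

Young's inequality makes $\phi\mapsto C_\phi$ continuous from $L^{4/3}$ to $L^2$. After a smooth radial cutoff, it therefore suffices to consider compactly supported $\phi\in\mathcal F$.

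The quantity $B(\phi)$ is invariant under scalar multiples and dilations. Given $\theta\in(0,1)$, we may thus assume that $\|\tilde\phi\|_2=1$ and $\|D^s\phi\|_2=\theta\|\phi\|_2$. Then $\|C_\phi\|_2=\theta^{-d/(2s)}B(\phi)$. Put
$$\delta_0(x)=\epsilon r^{d/2}\phi(rx_1,\dots,rx_d),\qquad x\in O.$$
Its support lies within $O(1/r)$ of the vertex $(0,\dots,0,1)$, and the same formula gives its smooth even extension.

In the coordinates $u=r(x_1,\dots,x_d)$, the spherical metric multiplied by $r^2$ converges smoothly to the Euclidean metric on compact sets. Its volume density is at least one. Hence
$$\epsilon\le\|\delta_0\|=(1+o(1))\epsilon,\qquad|\delta_0|_s\to\theta L,\qquad\int|\delta_0|=O(\epsilon r^{-d/2}).$$

Choose a smooth probability density $\chi$, compactly supported in the interior of $O$ where $f>0$. Set
$$g=f+\delta_0^+-\chi\int\delta_0^+,\qquad h=f+\delta_0^--\chi\int\delta_0^-.$$
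For large $N$, these are densities in $\mathcal N_N$, and $\chi$ and $\delta_0$ have disjoint supports. Their difference is $\delta=\delta_0-\chi\int\delta_0$, so $(g,h)\in\mathcal A_N(\lambda)$. The pair does not depend on the kernel.

The correction term is negligible for every regular kernel, because
$$\frac{N_*}\sigma\Big(\int\delta_0\Big)^2\langle\chi,K\chi\rangle\le Cr^{-d/2}\frac{\|K\|_{\rm op}}\sigma\to0.$$
By the triangle inequality for the seminorm $\langle\cdot,K\cdot\rangle^{1/2}$, it remains to bound $N_*\langle\delta_0,K\delta_0\rangle/\sigma$.

#### A.5.2. One Bound for All Rotation-Invariant Kernels

Write $K(x,y)=k(\operatorname{dist}(x,y))$, and let $\varrho=O(1/r)$ be the diameter of the support of $\delta_0$. Near the vertex, identify the tangent spaces with $\mathbb R^d$ through a smooth orthonormal frame that agrees with the coordinate axes at the vertex.

The substitution $y=\exp_xv$ has Jacobian $J(v)=(\sin|v|/|v|)^{d-1}\le1$. Since neither $k(|v|)$ nor $J(v)$ depends on $x$,
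$$\langle\delta_0,K\delta_0\rangle=\int_{|v|\le\varrho}k(|v|)\,C_N(v)\,J(v)\,dv,\qquad C_N(v)=\int_O\delta_0(x)\tilde\delta_0(\exp_xv)\,dx.$$

If $x$ has rescaled coordinate $u$, then $\exp_x(v/r)$ has coordinate $u+v+o(1)$. The function $\tilde\phi$ is bounded, compactly supported and almost everywhere continuous. Dominated convergence therefore gives $\epsilon^{-2}C_N(v/r)\to C_\phi(v)$ for each $v$, with a uniform bound.

Put $\kappa_0^2=\int_{|v|\le\varrho}k(|v|)^2J(v)\,dv>0$. Cauchy–Schwarz, dominated convergence and (1) give
$$N_*\langle\delta_0,K\delta_0\rangle\le\lambda\kappa_0\big(\|C_\phi\|_2+o(1)\big).$$

On the other hand, the kernel $\kappa_0^{-2}k^2\,1_{\{\operatorname{dist}\le\varrho\}}$ has mass one and shrinking support. The averaging fact of Section A.2 gives
$$\sigma^2\ge\iint_{\operatorname{dist}(x,y)\le\varrho}K(x,y)^2f(x)f(y)=\kappa_0^2\big(\|f\|^2+o(1)\big).$$

Dividing these estimates eliminates the kernel:
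$$\limsup\mu\le\frac{\lambda\,\theta^{-d/(2s)}B(\phi)}{\sqrt2\,\|f\|}.$$
Apply Proposition 4.3, let $\theta\to1$, and optimize over $\phi$. This proves part 1. With Lemma 4.2, it also completes Corollary 5.3.

#### A.5.3. The Gaussian Profile

Take $\phi(x)=e^{-|x|^2/2}$. By Plancherel's theorem, $\|C_\phi\|_2=\|\tilde\phi*\tilde\phi\|_2$, and this factors over the coordinates. In one dimension,
$$\|\tilde\phi\|_2^4=\frac\pi4,\qquad(\tilde\phi*\tilde\phi)(x)=\sqrt\pi\,e^{-x^2/4}\operatorname{erf}(x/2)\,1_{\{x>0\}}.$$

For independent standard normals $U,U'$, we have $\operatorname{erf}(U/2)=\mathbb E[\operatorname{sgn}(U+\sqrt2U')\mid U]$. Two copies of $U+\sqrt2U'$ that share only $U$ have correlation $1/3$. Sheppard's formula then gives $\mathbb E\operatorname{erf}^2(U/2)=\frac2\pi\arcsin\frac13$. In dimension $d$, we obtain
$$\frac{\|C_\phi\|_2^2}{\|\tilde\phi\|_2^4}=\big(\sqrt{2\pi}\,q\big)^d.$$
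Also, by Plancherel's theorem and the arithmetic–geometric mean inequality,
$$\frac{\|D^s\phi\|_2^2}{\|\phi\|_2^2}=\prod_{j=0}^{s-1}\Big(\frac d2+j\Big)\le\Big(\frac{d+s-1}2\Big)^s.$$
It follows that
$$R^2\ge\frac{2(d+2s)}{d+4s}\,b^{-d}\,(d/2)!\,\Big(\frac4{d+s-1}\Big)^{d/2}q^{-d}.\tag{7}$$

Stirling's bound $(d/2)!\ge\sqrt{\pi d}\,(d/2e)^{d/2}$ turns this into
$$R^2\ge F_{d,s}\,e^{-(s-1)/2}c_0^{2d},\qquad F_{d,s}=\frac{2(d+2s)}{d+4s}\,b^{-d}\sqrt{\pi d}.$$
Since $b^d\le e^2$, we have $F_{d,s}\ge e^{-2}$, and so $R\ge e^{-(s+3)/4}c_0^d$.

Now let $s=1$. For $d\ge7$, we have $F_{d,1}\ge\frac{18}{11}e^{-2}\sqrt{7\pi}>1$. For $d=2,\dots,6$, the values of $F_{d,1}$ exceed $1.11$, $1.23$, $1.32$, $1.41$ and $1.50$. For $d=1$, (7) gives $R>1.48$. Thus $R\ge c_0^d$ in every dimension.

#### A.5.4. A Band-Limited Profile

Take $\phi(x)=|x|^{-\nu}J_\nu(|x|)$, where $J_\nu$ is the Bessel function of order $\nu=3d/4$. Its Fourier transform is a multiple of $(1-|\xi|^2)_+^{d/4}$ (Stein & Weiss, 1971, Chapter IV). Hence $\|D^s\phi\|_2\le\|\phi\|_2$ for every $s$.

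We have $|J_\nu(y)|\le(y/2)^\nu/\nu!\le y^\nu$, and $|J_\nu(y)|\le y^{-1/3}$ by Landau (2000). Using these bounds below and above $y=1$ gives
$$\|\tilde\phi\|_{4/3}^{4/3}=2^{-d}dv_d\int_0^\infty|J_\nu(y)|^{4/3}\frac{dy}y\le\frac{13}4\,2^{-d}dv_d.$$
In particular, $\phi\in\mathcal F$. The Weber–Schafheitlin integral gives
$$\frac{\|\tilde\phi\|_2^2}{2^{-d}dv_d}=\int_0^\infty J_\nu(y)^2y^{-d/2-1}dy=\frac{2^{-d/2}\,(d/2)!^2}{d\,(d/4)!^2\,d!}\ge\frac{2^{-d}}{d\,(d/2)!}.$$
The inequality compares $x=d/4$ with $x=d/2$ in the decreasing function $4^{-x}(2x)!/x!^2=\frac2\pi\int_0^{\pi/2}\cos^{2x}y\,dy$.

The sharp Young inequality of Beckner (1975) states that $\|u*v\|_2\le(16/27)^{d/4}\|u\|_{4/3}\|v\|_{4/3}$. Combining it with the last two displays and $v_d\,(d/2)!=\pi^{d/2}$, we get
$$B(\phi)^2\le\Big(\frac{16}{27}\Big)^{d/2}\Big(\frac{13d}4\Big)^3\frac{(2\pi)^d}{v_d}.$$
Finally, $A^2\ge e^{-2}(2\pi)^d/v_d$ and $e\,(13/4)^{3/2}<16$. Therefore $R\ge(27/16)^{d/4}/(16d^{3/2})$, which completes part 2. ∎
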